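# On a Short Proof of Burnashev's Exponent for Almost-Fixed-Length Channel Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalitha and Javidi showed that feedback codes which rarely run past a nominal length $\ell$, and never past $K\ell$, have reliability $C_1(1-R/C)$ once $K\ge 1+C_1/E_r(0)$. We give a short proof of this theorem for finite channels with $C_1<\infty$ and rates $0<R<C$, where "rarely" means with probability tending to zero. The new part is the converse. At a fixed time we exchange the message with a sample from its posterior distribution, after which Fano's inequality, the chain rule and data processing suffice. No martingale theorem or earlier form of Burnashev's bound is used. We also reprove their lower bound for a prescribed overflow exponent. For two distributions with the same finite support, we derive their region of positive hypothesis-testing exponents by reduction to three fixed-length tests.

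## I. Introduction

With feedback and a random decoding time, the best error exponent of a discrete memoryless channel (DMC) is Burnashev's exponent $E_B(R)=C_1(1-R/C)$ [2]. Here $C$ is the capacity and $C_1$ is the largest divergence between two rows of the channel. The main theorem of Lalitha and Javidi [1, Theorem 1] says that $E_B(R)$ remains the optimal exponent when the decoding time is bounded by a large enough multiple of $\ell$ and seldom exceeds $\ell$.

The two halves of that theorem differ greatly in difficulty. Achievability is a union bound for the Yamamoto–Itoh scheme [3]. Optimality is obtained in [1] by quoting Burnashev's converse, whose standard proofs follow the posterior distribution of the message up to a random time. Can the theorem be proved without following the posterior?

It is enough to look at the posterior once. Choose a time $m$ slightly below $\ell R/C$ and draw a second message $W'$ from the posterior at that time. By Fano's inequality, $W'$ differs from the true message $W$ with probability bounded away from zero. The pair $(W,W')$ is exchangeable, so if the encoder switches to $W'$, the decoder will almost always output $W'$. The switch costs at most $C_1$ in divergence per remaining channel use. Hence even without the switch, the decoder wrongly outputs $W'$ with probability at least $2^{-(\ell-m)C_1-o(\ell)}$.

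**Example 1.** The binary symmetric channel with crossover probability $0.1$ has $C\approx0.53$ and $C_1\approx2.54$. Its random coding exponent never exceeds $E_r(0)\approx0.32$. At $R=C/2$, Theorem 1 below gives the exact exponent $E_B(R)\approx1.27$ for every $K\ge9$. The converse makes the switch just before time $\ell/2$.

The contributions are the following.

- We prove [1, Theorem 1] in Appendices A and B. Beyond elementary inequalities, the only result quoted is Gallager's random coding bound. The case $\gamma=0$ in [1] needs a convention, without which the stated equality is false (Remark 1).
- Adding Chebyshev's inequality, the same exchange proves Burnashev's converse under an average-length constraint, again for $C_1<\infty$ and $0<R<C$ (Proposition 2).
- We reprove the other two theorems of [1]. The testing theorem is proved for positive exponents and distributions with a common finite support, without the theory of tests with a rejection option.

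### A. Related Work

Burnashev's converse [2] joins two submartingales, built from the posterior entropy and its logarithm. The simplest earlier proof known to us is that of Berlin, Nakiboğlu, Rimoldi and Telatar [4]. It has four steps:

1. Stop when the posterior error first falls below a threshold, and bound the mean of this time by optional stopping.
2. Control the overshoot through the smallest transition probability.
3. Divide the messages, in two cases, into two sets of non-negligible posterior mass.
4. Bound the error of the resulting binary test by data processing and a second use of optional stopping.

We keep their view of $C_1$ as a divergence cost per channel use, and their data-processing step. The exchange removes the auxiliary stopping time, the overshoot bound, the partition and both uses of optional stopping. Yavas [5] recently recovered Burnashev's exponent from a second-order converse, which is finer and considerably more involved.

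Cutting a block at a fixed time is the idea behind the straight-line bound of Shannon, Gallager and Berlekamp [6]. Nakiboğlu and Zheng [7] extended that bound to feedback codes with erasures, and theirs is the closest fixed-time argument. They compare a code with two shorter optimal codes, and then apply a Haroutunian-type bound and the two-message trade-off. This also gives bounds that improve with the erasure exponent, which ours does not. Sampling from the posterior is familiar from achievability proofs [8], and the symmetry of $(W,W')$ is known in statistical physics as the Nishimori identity. To our knowledge it has not been used to prove Burnashev's bound.

The constructions are not new. The code is the truncated Yamamoto–Itoh scheme of [1], which builds on [3], [7] and [9]. We only replace the comparison of slopes that gives the threshold on $K$ by one chain of inequalities. The hypothesis test is also that of [1]. Its converse there rests on a quoted characterization of tests with rejection, such as [10]. We instead force a decision at the deadline, a device that [7] uses for erasures.

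*Notation:* Logarithms are to base 2, $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence, and $a\wedge b=\min\{a,b\}$. For distributions $P_1,P_2$ whose supports meet, let $P^{(\lambda)}\propto P_1^{1-\lambda}P_2^{\lambda}$ for $0<\lambda<1$. Put $P^{(0)}=P_1$, $P^{(1)}=P_2$ and
$$d_i(\lambda)=D(P^{(\lambda)}\|P_i),\qquad i=1,2.$$

Sections II and III treat channel codes, Sections IV and V treat tests, and Section VI concludes. All proofs are in the Appendix.

## II. Classes of Channel Codes

Fix a DMC with finite alphabets, rows $P_x=P_{Y|X}(\cdot|x)$ and capacity $C>0$, and fix a rate $0<R<C$. Let $C_1=\max_{x,x'}D(P_x\|P_{x'})$, which may be infinite. Convexity of $D$ in its second argument gives $C\le C_1$.

### A. Fixed-Length Codes

Gallager's function and the random coding exponent are
$$E_0(\rho)=\max_Q\Big\{-\log\sum_y\Big(\sum_xQ(x)P_x(y)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big\},\qquad E_r(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}.$$
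For $a\ge0$ put
$$F(a)=\max_{0\le\rho\le1}\{aE_0(\rho)-\rho R\}.$$
Then $F(a)=aE_r(R/a)$ for $a>0$, $F(0)=0$, and $F$ is nondecreasing. Since $\rho R\le R$,
$$F(a)\ge aE_r(0)-R.\tag{1}$$

**Fact 1** (Gallager [11, Section 5.6]). *For all integers $\ell\ge1$ and $n\ge0$, there is a block code of length $n$ with $\lceil2^{\ell R}\rceil$ messages and average error probability at most $2^{-\ell F(n/\ell)}$. Moreover, $F(a)>0$ for $a>R/C$.*

### B. Almost-Fixed-Length Feedback Codes

A *feedback code* has a message $W$, uniform on $\{1,\dots,M\}$, and common randomness $U$ independent of $W$. Its inputs are $X_t=f_t(U,W,Y^{t-1})$ for all $t\ge1$. At a stopping time $\tau$ of the filtration $\sigma(U,Y^t)$, the decoder outputs $\hat W=g_\tau(U,Y^\tau)$.

**Definition 1.** Let $\gamma\ge0$ and $K\in\mathbb N$. The reliability $\mathcal E(R,\gamma,K)$ is the supremum of those $E$ for which there are feedback codes, one for each large $\ell$, with
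$$M\ge2^{\ell R},\qquad\Pr(\hat W\ne W)\le2^{-\ell E},\qquad\tau\le K\ell,\qquad\Pr(\tau>\ell)\le2^{-\gamma\ell}.$$
For $\gamma=0$, the last condition is understood as $\Pr(\tau>\ell)\to0$.

**Remark 1.** Read literally, the last condition is empty at $\gamma=0$. A block code of length $K\ell$ would then qualify, and by (1) its exponent exceeds $E_B(R)$ whenever $K\ge1+C_1/E_r(0)$. Some convention is therefore needed. Ours agrees with the assertion in [1] that $\mathbb E[\tau]/\ell\to1$. Remark 2 shows that two other natural conventions give the same theorem. The lower bound in Theorem 1 holds a fortiori under the literal reading.

## III. Rate-Reliability of Almost-Fixed-Length Codes

**Theorem 1** ([1, Theorem 1]). *For $0<R<C$ and $K\in\mathbb N$,*
$$\mathcal E(R,0,K)\ge\min\Big\{C_1\Big(1-\frac RC\Big),\ (K-1)E_r\Big(\frac R{K-1}\Big)\Big\},\tag{2}$$
*where the second term is $F(0)=0$ if $K=1$. If $C_1<\infty$ and $K\ge K^*:=1+C_1/E_r(0)$, then*
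$$\mathcal E(R,0,K)=C_1\Big(1-\frac RC\Big).$$

### A. Achievability: A Truncated Yamamoto–Itoh Code

The encoder sends the message, confirms or denies the receiver's estimate, and retransmits once if the receiver detects a denial. Appendix A shows that this gives (2). For $K\ge K^*$, (1) and $C\le C_1$ give
$$F(K-1)\ge(K-1)E_r(0)-R\ge C_1-R\ge E_B(R),$$
so the minimum in (2) equals $E_B(R)$.

With other parameters, the same code meets a prescribed overflow exponent.

**Theorem 2** ([1, Theorem 2]). *Let $0<R<C$ and $K\in\mathbb N$. Let $(x,x')$ attain $C_1$, and form $d_1,d_2$ from $(P_1,P_2)=(P_x,P_{x'})$. For every $\gamma>0$ we have $\mathcal E(R,\gamma,K)\ge E_r(R)$. If $\alpha,\lambda\in[0,1]$ are such that $P^{(\lambda)}$ is defined, $F(\alpha)\ge\gamma$ and $(1-\alpha)d_1(\lambda)\ge\gamma$, then*
$$\mathcal E(R,\gamma,K)\ge\min\{F(\alpha)+(1-\alpha)d_2(\lambda),\ F(K-1)\}.$$

The condition $F(\alpha)\ge\gamma$ is written $\alpha\ge\alpha^*(R,\gamma)$ in [1]. The proof is in Appendix E.

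### B. Converse: Exchanging the Message with a Posterior Sample

Fix a code and an integer $m\ge0$, and put $Z=(U,Y^m)$. Draw $W'$ from the conditional law of $W$ given $Z$, independently of everything else given $Z$.

**Lemma 1** (Exchange). *Let $C_1<\infty$ and $m\le\ell$. Suppose that the code has $M\ge2$ messages and error probability at most $\epsilon\in(0,1)$. Put $p=\Pr(W'\ne W)$ and $\eta=\epsilon+\Pr(\tau>\ell)$. Then*
$$p\ge1-\frac{mC+1}{\log M},\tag{3}$$
*and, if $p>\eta$,*
$$\Big(1-\frac\eta p\Big)\log\frac p\epsilon\le(\ell-m)C_1+1.\tag{4}$$

Taking $m$ just below $\ell R/C$ gives the next statement, which completes Theorem 1.

**Proposition 1** (Converse). *For $0<R<C$, $\gamma\ge0$ and $K\in\mathbb N$, we have $\mathcal E(R,\gamma,K)\le E_B(R)$.*

Both statements are proved in Appendix B. The exchange also applies when only the mean of $\tau$ is constrained, although Theorem 1 does not need this.

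**Proposition 2** (Burnashev's converse). *Let $C_1<\infty$ and $0<R<C$. If a sequence of feedback codes has $M\ge2^{\ell R}$, error probability at most $2^{-\ell E}$ and $\mathbb E[\tau]\le\ell+o(\ell)$, then $E\le E_B(R)$.*

The proof is in Appendix C.

**Remark 2.** The codes of Appendix A overflow with exponentially small probability, while Proposition 2 assumes only $\mathbb E[\tau]\le\ell+o(\ell)$. Theorem 1 therefore also holds if $\gamma=0$ is read as the limit $\gamma\downarrow0$, or as the constraint $\mathbb E[\tau]\le\ell+o(\ell)$.

**Example 1 (Revisited).** At $R=C/2$, a block code of length $9\ell$ has exponent at least $9E_r(0)-R\approx2.63$. Proposition 1 shows that requiring $\Pr(\tau>\ell)\to0$, however slowly, lowers the best exponent to about $1.27$.

## IV. Classes of Hypothesis Tests

Let $P_1\ne P_2$ have the same finite support, as the tilted formulas of [1] presuppose. Under $H_i$ the samples $X_1,X_2,\dots$ are i.i.d. with law $P_i$. Write $L_n=\sum_{t\le n}\log\frac{P_1(X_t)}{P_2(X_t)}$.

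### A. Fixed-Length Tests

Let $T_\lambda$ be the test that chooses $H_1$ exactly when $L_n\ge n(d_2(\lambda)-d_1(\lambda))$. Define
$$\mathcal R_{\rm FL}=\{(a_1,a_2):\ 0\le a_i\le d_i(\lambda)\text{ for }i=1,2,\text{ for some }\lambda\in[0,1]\}.$$
This set is compact, and lowering a coordinate toward zero keeps a point in it. The following lemma is the classical trade-off [12], including Stein's lemma at its ends. Appendix D gives a proof.

**Lemma 2.** *(i) On $n$ samples, $T_\lambda$ errs under $H_i$ with probability at most $2^{-nd_i(\lambda)}$.*

*(ii) Let $a_1,a_2\ge0$. Suppose that fixed-length tests, along an infinite sequence of sample sizes $n$, have error probabilities under $H_i$ that tend to zero and are $O(2^{-na_i})$, for $i=1,2$. Then $(a_1,a_2)\in\mathcal R_{\rm FL}$.*

### B. Almost-Fixed-Length Tests

**Definition 2.** A pair $(E_1,E_2)$ is *$(\gamma,K)$-achievable* if for every $\delta>0$ there are sequential tests, one for each large $n$, such that for $i=1,2$,
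$$\tau\le Kn,\qquad P_i(\text{error})\le2^{-n(E_i-\delta)},\qquad P_i(\tau>n)\le2^{-\gamma n}.$$
For $\gamma=0$, the last condition again means $P_i(\tau>n)\to0$.

A constant decision achieves every pair with a zero coordinate, so only positive pairs need to be characterized.

## V. Error Exponents of Almost-Fixed-Length Tests

Following [1], and with $\max\emptyset=-\infty$, put
$$E_1(\gamma)=\max\{d_1(\lambda):d_2(\lambda)\ge\gamma\},\qquad E_2(\gamma)=\max\{d_2(\lambda):d_1(\lambda)\ge\gamma\},$$
$$\mathcal R_\gamma=\mathcal R_{\rm FL}\cup\big([0,E_1(\gamma)]\times[0,E_2(\gamma)]\big).$$

**Theorem 3.** *Let $P_1\ne P_2$ have the same finite support, and let $\gamma\ge0$, $K\in\mathbb N$ and $E_1,E_2>0$. The following are equivalent.*

*(a) The pair $(E_1,E_2)$ is $(\gamma,K)$-achievable.*

*(b) The three pairs $(E_1,\,E_2\wedge\gamma)$, $(E_1\wedge\gamma,\,E_2)$ and $(E_1/K,\,E_2/K)$ lie in $\mathcal R_{\rm FL}$.*

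*(c) $(E_1,E_2)\in\mathcal R_\gamma\cap K\mathcal R_{\rm FL}$.*

The equivalence of (a) and (c) is [1, Theorem 3]. Condition (b) turns both directions into short reductions, given in full in Appendix F.

### A. Achievability: The Majority of Three Tests

Take one fixed-length test for each pair in (b), and run the first two on $n$ samples. If they disagree, the third breaks the tie using $Kn$ samples.

### B. Converse: Forcing a Decision

An almost-fixed-length test yields three fixed-length tests. We may cut it off at time $n$ in favor of $H_1$, cut it off in favor of $H_2$, or wait until time $Kn$. These achieve the three pairs in (b).

## VI. Conclusion and Future Work

The optimality of Burnashev's exponent follows from a symmetry at a single time. Before time $\ell R/C$ the message has a rival with the same posterior law, and afterwards the two can be separated at rate at most $C_1$. The argument does not determine $\mathcal E(R,\gamma,K)$ in general when $\gamma>0$ or $K<K^*$. It would be interesting to know whether exchanging the message with several posterior samples gives useful bounds there.

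## Appendix

### A. Proof of the Lower Bound in Theorem 1

Let $(x,x')$ attain $C_1$. Choose an integer $m<\ell$ and a threshold $h$, and put $k=\ell-m$.

1. Send $W$ with the length-$m$ code of Fact 1.
2. For the next $k$ uses, send $x$ if the receiver's estimate is correct and $x'$ otherwise. Let $L$ be the sum of $\log(P_x(Y_t)/P_{x'}(Y_t))$ over these uses.
3. If $L\ge h$, stop and output the estimate. Otherwise send $W$ with the length-$(K-1)\ell$ code of Fact 1 and output that code's estimate.

Then $\tau\le K\ell$, and the union bound gives
$$\Pr(\tau>\ell)\le2^{-\ell F(m/\ell)}+P_x^k(L<h),\tag{5}$$
$$\Pr(\hat W\ne W)\le2^{-\ell F(m/\ell)}\,P_{x'}^k(L\ge h)+2^{-\ell F(K-1)}.\tag{6}$$

Take $m=\lceil\alpha\ell\rceil$ and $h=kc$, where $R/C<\alpha<1$ and $0<c<C_1$. The first term of (5) is exponentially small because $F(\alpha)>0$. So is the second, by the Chernoff bound, since the summands of $L$ have mean $C_1>c$. (If $C_1=\infty$, each summand is $+\infty$ with positive probability, with the same conclusion.)

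On $\{L\ge h\}$ we have $P_{x'}^k\le2^{-h}P_x^k$ pointwise. Hence (6) is at most $2^{-kc}+2^{-\ell F(K-1)}$. Letting $\alpha\downarrow R/C$ and $c\uparrow C_1$ gives (2). ∎

### B. Proofs of Lemma 1 and Proposition 1

*Proof of (3).* Since $U$ is independent of $W$ and the channel is memoryless,
$$I(W;Z)=\sum_{t\le m}\big[H(Y_t|U,Y^{t-1})-H(Y_t|X_t)\big]\le mC.$$
The sample $W'$ is a randomized estimate of $W$ from $Z$. Fano's inequality therefore gives $\log M-mC\le H(W|Z)\le1+p\log M$.

*Proof of (4).* Let $\mu$ be the law of $(Z,W,W')$ conditioned on $W\ne W'$. Given $Z$, the two messages are i.i.d., so $\mu$ is invariant under exchanging them.

Draw $(z,w,w')$ from $\mu$, and continue the transmission from the history $z$ up to time $\ell$. Let $\mathbb P$ be the law of $(z,w,w',y_{m+1},\dots,y_\ell)$ when the encoder continues with $w$, and $\mathbb Q$ the law when it continues with $w'$. Thus $\mathbb P$ is the true law conditioned on $W\ne W'$. By the symmetry of $\mu$, the law $\mathbb Q$ is $\mathbb P$ with $w$ and $w'$ exchanged.

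For the event $A=\{\tau\le\ell,\ \hat W=w\}$, this gives
$$\mathbb P(A)\ge1-\frac\eta p,\qquad\mathbb Q(A)=\Pr(\tau\le\ell,\ \hat W=W'\mid W'\ne W)\le\frac\epsilon p.$$
The two laws have the same marginal $\mu$. With $x_t=f_t(u,w,y^{t-1})$ and $x'_t=f_t(u,w',y^{t-1})$, the chain rule gives
$$D(\mathbb P\|\mathbb Q)=\sum_{t=m+1}^{\ell}\mathbb E_{\mathbb P}\,D(P_{x_t}\|P_{x'_t})\le(\ell-m)C_1.\tag{7}$$
Apply data processing to the indicator of $A$. Since binary entropy is at most 1,
$$D(\mathbb P\|\mathbb Q)\ge\mathbb P(A)\log\frac1{\mathbb Q(A)}-1.\tag{8}$$
The last three displays give (4). ∎

*Proof of Proposition 1.* We may assume $C_1<\infty$. Take codes as in Definition 1 with exponent $E>0$. Put $\epsilon=2^{-\ell E}$ and $m=\lfloor\beta\ell\rfloor$, where $0<\beta<R/C$. Then $\eta\to0$, while (3) gives $\liminf p\ge1-\beta C/R>0$. Dividing (4) by $\ell$ and letting $\ell\to\infty$ gives $E\le(1-\beta)C_1$. Now let $\beta\uparrow R/C$. ∎

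This completes the proof of Theorem 1.

### C. Proof of Proposition 2

Assume $E>0$, and take $\epsilon$, $\beta$ and $m$ as in the preceding proof. We may assume that the encoder sends a fixed symbol after time $\tau$. Let $\theta$ be the largest probability of guessing $W$ from $Z$. Then $\Pr(W'=W)\le\theta$ and $\Pr(\tau\le m)\le\theta+\epsilon$. In particular,
$$\sum_{t=1}^m\Pr(\tau\ge t)\ge(1-\theta-\epsilon)m.$$

Define $\mathbb P$ and $\mathbb Q$ as in Appendix B, but with any horizon $n\ge m$ and without conditioning on $W\ne W'$. For $A=\{\tau\le n,\ \hat W=w\ne w'\}$, we have $\mathbb P(A)\ge1-\theta-\epsilon-\Pr(\tau>n)$, and symmetry gives $\mathbb Q(A)\le\epsilon$. In (7), $x_t=x'_t$ unless $\tau\ge t$. Using (8) and letting $n\to\infty$, we get
$$C_1\sum_{t>m}\Pr(\tau\ge t)\ge(1-\theta-\epsilon)\log\frac1\epsilon-1.$$
Together the two sums give
$$\mathbb E[\tau]\ge(1-\theta-\epsilon)\Big(m+\frac1{C_1}\log\frac1\epsilon\Big)-\frac1{C_1}.\tag{9}$$

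It remains to show that $\theta\to0$. This is the strong converse with feedback, due to Kemperman and Kesten (see [13]), and we recall its proof. The capacity-achieving output law $q$ satisfies $D(P_x\|q)\le C$ for all $x$ [11, Theorem 4.5.1]. Put
$$S=\sum_{t\le m}\log\frac{P_{X_t}(Y_t)}{q(Y_t)},\qquad s=mC+\ell^{2/3}.$$
The summands are bounded, and their conditional means given $(U,W,Y^{t-1})$ are at most $C$. After these means are subtracted, the summands are uncorrelated. Chebyshev's inequality gives $\Pr(S>s)=O(\ell^{-1/3})$.

Where $S\le s$, we have $\Pr(y^m|u,w)\le2^sq^m(y^m)$. For each $(u,y^m)$, a guess is correct for only one $w$. Summing over $y^m$ gives
$$\theta\le\Pr(S>s)+2^s/M\to0,$$
because $\beta C<R$. Thus (9) yields $1\ge\beta+E/C_1$. Let $\beta\uparrow R/C$. ∎

### D. Proof of Lemma 2

(i) Write $Q=P^{(\lambda)}$, $d_i=d_i(\lambda)$ and $\Delta=d_2-d_1=\mathbb E_Q\log(P_1/P_2)$. On the common support, the definition of $Q$ gives
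$$\log\frac{Q^n}{P_1^n}=nd_1-\lambda(L_n-n\Delta),\qquad\log\frac{Q^n}{P_2^n}=nd_2+(1-\lambda)(L_n-n\Delta).$$
Summing over the events below gives, for $s\ge0$,
$$P_1^n(L_n<n\Delta-s)\le2^{-nd_1-\lambda s},\qquad P_2^n(L_n\ge n\Delta-s)\le2^{-nd_2+(1-\lambda)s}.\tag{10}$$
Take $s=0$. For later use, note that when $0<\lambda<1$, (10) holds as soon as the supports meet. Indeed, only sequences in their intersection contribute to either probability.

(ii) Let $B_i$ be the set on which the test rejects $H_i$. Fix $\lambda$. For at least one $i$, we have $Q^n(B_i)\ge1/2$ infinitely often. For any $\delta>0$, the law of large numbers gives $P_i^n\ge2^{-n(d_i+\delta)}Q^n$ outside a set of vanishing $Q^n$-probability. Hence $P_i^n(B_i)\ge\frac14\,2^{-n(d_i+\delta)}$ infinitely often, so $a_i\le d_i(\lambda)$.

The two closed sets $\Lambda_i=\{\lambda:a_i\le d_i(\lambda)\}$ therefore cover $[0,1]$. Since the errors vanish, we can take $i=2$ at $\lambda=0$ and $i=1$ at $\lambda=1$. Both sets are thus nonempty, and they meet because $[0,1]$ is connected. ∎

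### E. Proof of Theorem 2

A block code of length $\ell$ achieves $F(1)=E_r(R)$ and never overflows. This also covers $\lambda=1$, where $d_2=0$. The value $\lambda=0$ is infeasible. So let $0<\lambda<1$, which forces $\alpha<1$.

Let $\rho$ attain $F(\alpha)>0$, so that $E_0(\rho)>0$. In the code of Appendix A take
$$b=\lceil1/E_0(\rho)\rceil,\qquad m=\lceil\alpha\ell\rceil+b,\qquad s=\frac{1+(b+1)d_1}{\lambda},\qquad h=k\Delta-s.$$
Then $\ell F(m/\ell)\ge\ell F(\alpha)+1$ and $k\ge(1-\alpha)\ell-b-1$. Together with (10), these show that each term of (5) is at most $\frac122^{-\gamma\ell}$. Since $b$ and $s$ do not depend on $\ell$, (6) and (10) bound the error by
$$O\big(2^{-\ell[F(\alpha)+(1-\alpha)d_2]}\big)+2^{-\ell F(K-1)}.\qquad∎$$

### F. Proof of Theorem 3

If $(E_1,E_2)\in\mathcal R_{\rm FL}$, then all three statements hold, with (a) given by Lemma 2(i). Assume from now on that it does not.

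*(b)⇔(c).* The first two conditions in (b) now force $E_1,E_2>\gamma$. They are therefore equivalent to $(E_1,\gamma),(\gamma,E_2)\in\mathcal R_{\rm FL}$, that is, to $E_i\le E_i(\gamma)$ for $i=1,2$. The third condition says that $(E_1,E_2)\in K\mathcal R_{\rm FL}$.

*(a)⇒(b).* Stop the test at time $n$, choosing $H_1$ if it is undecided. The error under $H_1$ does not increase, and the error under $H_2$ increases by at most $P_2(\tau>n)$. Apply Lemma 2(ii) and let $\delta\downarrow0$ to get $(E_1,E_2\wedge\gamma)\in\mathcal R_{\rm FL}$. Choosing $H_2$ instead gives the second pair. Viewing the original test as a test on $Kn$ samples gives the third.

*(b)⇒(a).* First let $\gamma>0$, and let $\lambda_1,\lambda_2,\lambda_3$ witness the three memberships. Run $T_{\lambda_1}$ and $T_{\lambda_2}$ on the first $n$ samples, and stop with their decision if they agree. Otherwise use $T_{\lambda_3}$ on the first $Kn$ samples.

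An error under $H_i$ requires $T_{\lambda_i}$ or $T_{\lambda_3}$ to err, so its probability is at most $2\cdot2^{-nE_i}$. When the first two tests disagree, the one with the higher threshold chooses $H_2$ and the other chooses $H_1$. Under each hypothesis, disagreement is thus contained in the error event of one specified test. Since $E_1,E_2>\gamma$, Lemma 2(i) bounds its probability by $2^{-\gamma n}$.

Now let $\gamma=0$ and $0<\delta<E_1\wedge E_2$. The functions $d_1,d_2$ are continuous on $[0,1]$ and positive on $(0,1)$. Moving $\lambda_1,\lambda_2$ slightly into $(0,1)$ shows that $(E_1-\delta,E_2-\delta)$ satisfies (b) for some $\gamma'>0$. That pair is $(\gamma',K)$-achievable by what we have proved, and $\delta$ is arbitrary. ∎
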